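# Almost Single-Exponential Approximation Algorithms for Euclidean $k$-Center and Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean $k$-center has a polynomial-time 2-approximation and is NP-hard to approximate within 1.82. When the dimension $d$ is unrestricted, the known way to get below 2 is the branching method of Bădoiu, Har-Peled and Indyk, which spends $2^{\Theta(k\log k)}$ time guessing the clusters of selected points.

We show that most of this guessing can be avoided. For every fixed $\varepsilon>0$ and in any dimension, we give a deterministic $(3/2+\varepsilon)$-approximation for $k$-center and a deterministic $(\sqrt3+\varepsilon)$-approximation for $k$-supplier, both in time $2^{O(k\log\log k)}dn$. Under the Exponential Time Hypothesis and for small $\varepsilon$, neither ratio can be achieved in time $2^{o(k)}(dn)^{O(1)}$. The exponents are thus optimal up to the factor $\log\log k$.

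We also obtain a $(3/2+\varepsilon)$-approximation for Euclidean Non-uniform $k$-center with $t$ distinct radii in time $(t\log k)^{O(k)}dn^3$.

## 1 Introduction

Center-based clustering summarizes a data set by a few representatives, and in the $k$-center objective the summary is judged by its worst-served point. We are given a finite set $\mathcal C\subset\mathbb R^d$ and an integer $k$. We must place $k$ centers so as to minimize the largest distance from a point of $\mathcal C$ to its nearest center. In *$k$-center*, the centers may lie anywhere in $\mathbb R^d$. In *$k$-supplier*, they must come from a given finite set $\mathcal F$ of facilities. We write $n$ for the total number of input points.

In polynomial time, $k$-center can be approximated within 2 [Gon85] and $k$-supplier within $1+\sqrt3$ [NSS20]. Even in the plane, ratios below 1.82 and $\sqrt7$, respectively, are NP-hard [FG88]. This has motivated algorithms that achieve better ratios at the price of an exponential dependence on $k$.

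In fixed dimension this dependence is well understood. There are approximation schemes with exponent roughly $k^{1-1/d}$, due to Agarwal and Procopiuc [AP02] and to Bandyapadhyay, Friggstad and Mousavi [BFM22]. Blank et al. [BBC+26] proved nearly matching lower bounds.

Less is known when $d$ is part of the input. Bădoiu, Har-Peled and Indyk [BHI02] gave an approximation scheme for $k$-center, and Bădoiu and Clarkson [BC03] improved its running time to $2^{O((k\log k)/\varepsilon)}dn$. These algorithms repeatedly take a badly served point and guess which of the $k$ optimal clusters contains it. The general framework of Abbasi et al. [ABB+23] makes the same guesses, and the resulting factor $k^{\Theta(k)}$ remains however large $\varepsilon$ is. For $k$-supplier, a parameterized approximation scheme is unlikely to exist [ABB+24].

For a small constant ratio, Bandyapadhyay et al. [BFM22] gave a conditional lower bound that excludes an exponent $k^{1-\delta}$ for $k$-supplier in unrestricted dimension. This leaves the range between $2^k$ and $k^k$. We know of no algorithm for $k$-center with a constant ratio below 2 and running time $2^{o(k\log k)}(dn)^{O(1)}$.

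> In arbitrary dimension, can $k$-center be approximated within a constant below 2 in time $2^{o(k\log k)}(dn)^{O(1)}$? Can the NP-hardness thresholds of $k$-center and $k$-supplier be crossed in this time?

The answer to both questions is yes.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic $(3/2+\varepsilon)$-approximation for $k$-center in $\mathbb R^d$ with running time $2^{O(k\log\log k)}dn$.*

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a deterministic $(\sqrt3+\varepsilon)$-approximation for $k$-supplier in $\mathbb R^d$ with running time $2^{O(k\log\log k)}dn$.*

Both theorems are proved in Section 2. Taking $\mathcal F=\mathcal C$ in Theorem 2 covers the version of $k$-center whose centers are input points. The hidden constants are independent of $d$, but they are exponential in a power of $1/\varepsilon$.

In Section 3 we adapt a reduction of Feder and Greene [FG88] to show that, under the Exponential Time Hypothesis (ETH) [IPZ01], these running times are close to optimal.

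**Theorem 3.** *Under ETH, when $d$ is part of the input, no algorithm with running time $2^{o(k)}(dn)^{O(1)}$ approximates $k$-center within a factor below $\sqrt{10}/2\approx1.58$, or $k$-supplier within a factor below $\sqrt5$.*

We do not know whether the factor $\log\log k$ can be removed, and we do not claim that $3/2$ and $\sqrt3$ are the best ratios for this running time.

Finally, we consider Euclidean *Non-uniform $k$-center* (NUkC) [CGK20]. The input also specifies radii $r_1,\dots,r_t>0$ and positive integer budgets $k_1,\dots,k_t$ with sum $k$. We must cover $\mathcal C$ using $k_j$ balls of radius $\alpha r_j$ for each $j$, centered anywhere, and minimize the dilation $\alpha$. An approximation scheme with running time $2^{O((k\log k)/\varepsilon)}dn$ appears in [BFM22]. Section 4 gives a smaller dependence on $k$ whenever $t=k^{o(1)}$.

**Theorem 4.** *For every fixed $\varepsilon>0$, Euclidean NUkC with $t$ radii has a deterministic $(3/2+\varepsilon)$-approximation with running time $(t\log k)^{O(k)}dn^3$.*

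| Problem | Earlier algorithms | Our algorithms | Our lower bounds (ETH) |
|---|---|---|---|
| $k$-center | 2 in polynomial time; $1+\varepsilon$ in $k^{O(k)}$ | $3/2+\varepsilon$ in $(\log k)^{O(k)}$ | no $2^{o(k)}$ below $\sqrt{10}/2$ |
| $k$-supplier | $1+\sqrt3$ in polynomial time | $\sqrt3+\varepsilon$ in $(\log k)^{O(k)}$ | no $2^{o(k)}$ below $\sqrt5$ |
| NUkC | $1+\varepsilon$ in $k^{O(k)}$ | $3/2+\varepsilon$ in $(t\log k)^{O(k)}$ | as for $k$-center |

*Table 1: Results for arbitrary dimension and fixed $\varepsilon$, omitting polynomial factors.*

## 2 $k$-center

We first prove Theorem 2 and then modify the algorithm to obtain Theorem 1. Throughout, $0<\varepsilon\le1/10$, and $O(\cdot)$ hides factors that depend only on $\varepsilon$. We put $\lambda=\lceil\log_2k\rceil+2$ and read $2^{O(k\log\log k)}$ as $\lambda^{O(k)}$. Running times count arithmetic operations. The closed ball with center $v$ and radius $r$ is $B(v,r)$.

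The main idea is to avoid learning each optimal cluster as a whole. We describe it by a bounded number of partial *sketches*, usually without knowing which sketches belong together. They are combined at the end by dynamic programming over subsets.

A badly served point then only has to be matched against the sketches close to it. If there are $\lambda^{O(1)}$ of these, guessing the right one costs $O(\log\lambda)$ bits. If there are more, then either many of them are inaccurate and can be improved together, or many optimal centers are fairly close to the point. In the last case, a small sample of the optimal centers can serve the point. The sample has $O(k/\lambda)$ members, so we can afford $O(\lambda)$ bits for each.

**Preliminary step: Scaling and advice.** Farthest-first traversal [Gon85] gives a 2-approximation for $k$-center in $O(kdn)$ time. Moving its centers to their nearest facilities gives a 3-approximation for $k$-supplier. By trying $O(1)$ scales, we may assume that the optimum is at most 1 and at least $1/(1+\varepsilon)$. Fix optimal centers $o_1,\dots,o_k$, and assign to every point an *owner* among them within distance 1.

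Our algorithm reads *advice*, a bit string that may depend on this solution. We show that some string of length $O(k\log\lambda)$ leads to a good output. The actual algorithm tries all strings of that length and returns the best solution found. A run is abandoned if it exhausts its advice, receives an impossible instruction, or creates more sketches than Lemma 5 allows. From now on we describe the run with correct advice.

**Step 1: Sketches.** Let $\mu=1$ for $k$-supplier and $\mu=1/2$ for $k$-center. A sketch consists of a *seed* $s\in\mathcal C$, a *guess* $g\in\mathbb R^d$, and a ball $B(v,r)$. Its owner $o$ is the owner of $s$, and its *target* is
$$z=s+\mu(o-s).$$
The algorithm knows neither $o$ nor $z$. The ball will always contain $o$, and $g$ is an estimate of $z$.

The *core* of the sketch is $B(v,3/2-r)$. Any center in $B(v,r)$ serves the whole core within distance $3/2$.

The sketch *claims* a point $p$ if
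$$\|p-s\|\le2\qquad\text{and}\qquad\|p-g\|^2-\|s-g\|^2\le2+\varepsilon .$$
The claim is *true* if $\|p-z\|^2\le2+\mu^2+2\varepsilon$, and *false* otherwise. We use three operations, each only under the stated condition.

- **Create.** If no sketch with the same owner as $p$ claims $p$, create a sketch with $s=g=v=p$ and $r=1$.
- **Refine.** If $p$ has the same owner as a sketch and lies outside its core, replace $v$ by $v+(p-v)/64$ and $r^2$ by $r^2-2^{-10}$.
- **Correct.** If a sketch claims $p$ falsely, replace $g$ by $g-\frac{\varepsilon}{8}(p-s)$.

Refinement is a variant of the center-moving step of [BC03].

**Lemma 5.** *The ball of every sketch contains its owner. Each sketch is refined at most $2^{10}$ times and corrected at most $16/\varepsilon^2$ times. Each optimal center owns at most $M=O(1)$ sketches.*

*Proof.* We use the identity
$$\|a+\eta(p-a)-y\|^2=(1-\eta)\|a-y\|^2+\eta\|p-y\|^2-\eta(1-\eta)\|p-a\|^2.\tag{1}$$

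The ball contains $o$ initially. Before a refinement we have $3/2-r<\|p-v\|\le2$, so
$$\|p-v\|^2+r^2-1\ge2(r-3/4)^2+1/8\ge1/8 .$$
By (1) with $\eta=1/64$, the new squared distance from $v$ to $o$ is at most $r^2-\eta/8+4\eta^2=r^2-2^{-10}$. Hence the ball still contains $o$, and there are at most $2^{10}$ refinements.

Since $\|s-z\|\le\mu$, a false claim gives $\|p-z\|^2-\|s-z\|^2>2+2\varepsilon$. Subtracting the inequality that defines a claim yields $2\langle p-s,g-z\rangle>\varepsilon$. A correction therefore lowers $\|g-z\|^2$ by
$$\frac{\varepsilon}{4}\langle p-s,g-z\rangle-\frac{\varepsilon^2}{64}\|p-s\|^2\ge\frac{\varepsilon^2}{16}.$$
This bounds the number of corrections. It also shows that at all times
$$\|g-o\|\le\|g-z\|+\|z-o\|\le\|s-z\|+\|z-o\|=\|s-o\|.\tag{2}$$

For the last assertion, fix an owner and move the origin to it. Suppose one of its points $p$ becomes a seed, and consider an earlier sketch of this owner with seed $s$ and current guess $g$. This sketch does not claim $p$, although $\|p-s\|\le2$. Thus $\|p\|^2-\|s\|^2+2\langle s-p,g\rangle>2+\varepsilon$. Using $\|p\|\le1$ and (2), we get
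$$2\langle s-p,g\rangle>1+\|s\|^2+\varepsilon\ge2\|s\|+\varepsilon\ge(2+\varepsilon)\|g\|.$$
So $g\ne0$, and
$$\langle s-p,\;g/\|g\|\rangle>1+\varepsilon/2.\tag{3}$$

Each guess takes at most $U=\lfloor16/\varepsilon^2\rfloor+1$ values. Suppose the owner has at least $(U+1)^{h-1}$ seeds. Select the first. Classify the later seeds by the value of the first sketch's guess when they were created, keep a largest class, and repeat within that class. This selects seeds $x_1,\dots,x_h$ such that, for each $x_i$, inequality (3) holds with a single vector $g$ for all of $x_{i+1},\dots,x_h$. In particular, for $i<h$ the point $x_i$ is at distance more than $1+\varepsilon/2$ from their mean.

Adding a point $x$ to $j$ points with mean $\bar x$ increases the sum of squared distances to the mean by $\frac{j}{j+1}\|x-\bar x\|^2$. Insert the selected seeds in reverse order. The final sum is at most $\sum_i\|x_i\|^2\le h$, so
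$$h\ge(1+\varepsilon)\sum_{j=1}^{h-1}\frac{j}{j+1}\ge(1+\varepsilon)(h-1-\ln h).$$
This fails once $h$ is large enough in terms of $\varepsilon$. ∎

**Step 2: Distances with a gap.** To keep $\log n$ and $d$ out of the exponent, we need two standard consequences of the perceptron mistake bound [Nov62, Lit88]. We include a proof.

**Lemma 6.** *There is an integer $b=O(1)$, $b\ge1$, such that the following holds for every $\tau\le4$. Call two points* close *if their squared distance is at most $\tau$, and* distant *if it exceeds $\tau+\varepsilon$.*

1. *For any points $z_1,\dots,z_N$ there is a family of at most $(N+1)^{b+1}$ subsets of $[N]$ with this property: for every $p\in\mathbb R^d$, some member contains the indices of all points close to $p$ and of no point distant from $p$.*
2. *Let $p_1,\dots,p_m$ and $f_1,\dots,f_m$ be such that $p_i$ and $f_j$ are close for $i\le j$ and distant for $i>j$. Then $m<\Lambda:=2^{b+1}$.*

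*Proof.* Fix a known point $c$ and an unknown point $y\in B(c,4)$. For $x\in B(c,4)$, put $\hat x=(x-c,1)\in\mathbb R^{d+1}$. Then $\|\hat x\|^2\le17$, and
$$\|x-y\|^2=\|x-c\|^2+\langle w^*,\hat x\rangle,\qquad\text{where } w^*=\bigl(-2(y-c),\ \|y-c\|^2\bigr).$$

A learner starts with $w=0$. It predicts that $x$ is close to $y$ if $\|x-c\|^2+\langle w,\hat x\rangle\le\tau+\varepsilon/2$, and distant otherwise. A *mistake* is to call a close point distant or a distant point close. The learner subtracts $\frac{\varepsilon}{34}\hat x$ from $w$ in the first case and adds it in the second.

At a mistake, $\langle w-w^*,\hat x\rangle$ has absolute value at least $\varepsilon/2$ and the corresponding sign. So $\|w-w^*\|^2$ falls by at least $\varepsilon^2/68$. Since $\|w^*\|^2\le320$, there are at most $b=O(1)$ mistakes.

For part 1, use the empty set if no point is close to $p$. Otherwise take a close point $z_i$ as $c$, and take $y=p$. All close points lie in $B(c,4)$. Show the learner points $z_j\in B(c,4)$ on which it makes a mistake, until none remains. The points of $B(c,4)$ that it now calls close form the required set. This set is determined by $i$ and a sequence of at most $b$ indices.

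For part 2, take $c=p_1$. All the given points lie in $B(c,4)$. Let $y$ be an unspecified $f_j$. Perform binary search for $j$ by showing points $p_i$, always declaring the learner's prediction wrong. Some $f_j$ remains consistent after $\lfloor\log_2m\rfloor$ mistakes, so $\lfloor\log_2m\rfloor\le b$. ∎

Choose an integer $T=O(\lambda)$ such that
$$(\Lambda k+1)^{b+1}e^{-T/\Lambda}<1/2.\tag{4}$$

**Lemma 7.** *One can declare at most $2k/\lambda$ optimal centers* special *so that the following holds. If a point has at least $2T\lambda$ optimal centers within squared distance $3+2\varepsilon$, then it has at least $T$ special centers within squared distance $3+3\varepsilon$.*

*Proof.* Apply Lemma 6(1) to $o_1,\dots,o_k$ with $\tau=3+2\varepsilon$. Select each center independently with probability $1/\lambda$. By the Chernoff bound, a member of the family of size at least $2T\lambda$ has fewer than $T$ selected elements with probability at most $e^{-T/4}$. By (4) and $\Lambda\ge4$, this happens to some member with probability below $1/2$. By Markov's inequality, more than $2k/\lambda$ centers are selected with probability at most $1/2$. Some outcome avoids both events. ∎

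**Step 3: The main loop.** The advice begins with the number $\ell$ of special centers, which we number from 1 to $\ell$. For each of them, the algorithm keeps a list of (point, facility) pairs, initially empty. A list *reaches* $p$ if one of its facilities is within squared distance $3+4\varepsilon$ of $p$. A point is *settled* if it lies in a core or is reached by at least $T$ lists.

Put $D=4MT\lambda$. While some $p\in\mathcal C$ is unsettled, take the first such point and let $Q$ be the set of sketches that claim it. The advice says which of the following cases applies.

**(a)** $|Q|\le D$. If a sketch in $Q$ has the same owner as $p$, the advice identifies it within $Q$, and we refine it. Otherwise we create a sketch at $p$. At a creation, the advice also says whether the owner is special and, if so, gives its number. Whenever a sketch of a special center is created or refined, we empty that center's list.

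**(b)** $|Q|>D$, and at least half of the claims are false. The advice marks the false claims with $|Q|$ bits, and we correct all these sketches.

**(c)** $|Q|>D$, and more than half of the claims are true. The advice names a special center $o$ such that $\|p-o\|^2\le3+3\varepsilon$ and the list of $o$ does not reach $p$. We append $(p,f)$ to that list, where $f\in\mathcal F$ is any facility that

- lies in the ball of every sketch owned by $o$, and
- is within squared distance $3+3\varepsilon$ of $p$ and of every point already in the list.

Case (c) can always be carried out. The true claims come from at least $2T\lambda$ owners, and the target of a sketch is its owner because $\mu=1$. Lemma 7 supplies $T$ special centers within squared distance $3+3\varepsilon$ of $p$. Since $p$ is unsettled, one of their lists does not reach it. A suitable $f$ exists because $o$ itself qualifies.

**Step 4: Opening facilities.** When all points are settled, we open one facility from each nonempty list, as directed by the advice. For a special center with an empty list, we open any facility that lies in the balls of all its sketches.

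The balls of the remaining sketches are pierced by the $k-\ell$ non-special optimal centers. We find at most $k-\ell$ facilities that pierce these balls, and open them. This is a set cover problem on at most $Mk$ elements, which dynamic programming over subsets solves in $2^{O(k)}dn$ time.

**Lemma 8.** *For some choice from the lists, every point is within distance $\sqrt{3+5\varepsilon}$ of an open facility.*

*Proof.* A list is emptied whenever the balls of its center change. Hence, for any choice from the lists, every sketch has an open facility in its ball. All cores are therefore served within distance $3/2$.

The entries of a list satisfy the hypothesis of Lemma 6(2) with $\tau=3+3\varepsilon$, so each list has fewer than $\Lambda$ entries. Apply Lemma 6(1), with $\tau=3+4\varepsilon$, to the facilities in the at most $\Lambda k$ entries. Choose an entry of every nonempty list uniformly and independently. A member of the family that meets $T$ lists contains no chosen entry with probability at most $e^{-T/\Lambda}$. By (4), some choice hits all such members. For this choice, every point reached by $T$ lists has an open facility within squared distance $3+5\varepsilon$. ∎

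**Analysis.** We count iterations and advice bits.

- By Lemma 5, case (a) occurs $O(k)$ times. Each occurrence costs $O(\log D)=O(\log\lambda)$ bits, apart from naming special owners. Those are named $O(k/\lambda)$ times, for $O(k)$ bits in total.
- Case (b) uses $O(1)$ bits per correction, and there are $O(k)$ corrections.
- Each list is emptied $O(1)$ times and always has fewer than $\Lambda$ entries. Case (c) therefore occurs $O(k/\lambda)$ times, for $O(k)$ bits in total.
- The number $\ell$ and the choices in Step 4 take $O(k)$ bits.

Thus the loop ends after $O(k)$ iterations, and the advice has length $O(k\log\lambda)$. Every iteration reads at least one bit and takes $k^{O(1)}dn$ time. Trying all advice strings takes $\lambda^{O(k)}dn$ time. Lemma 8 gives ratio $(1+\varepsilon)\sqrt{3+5\varepsilon}$, and dividing $\varepsilon$ by a constant proves Theorem 2. ∎

### 2.1 From $k$-Supplier to $k$-Center

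With unrestricted centers, a special center can move halfway toward one of its seeds. This is the reason for taking $\mu=1/2$. A true claim now means $\|p-z\|^2\le9/4+2\varepsilon$, and the target $z=(s+o)/2$ is also within distance $3/2$ of every point owned by $o$.

Two changes are needed. A moved center may no longer serve its cores, which can contain points of other clusters, so its sketches must be deleted. Also, the targets depend on the run, so the special centers must be chosen during the run. For this we use dyadic blocks, as in the logarithmic method of Bentley and Saxe [BS80].

**Lemma 9.** *There is $T'=O(\lambda^3)$ with the following property. Let $X$ be a set of sketches, at most $M$ per owner. Then there is $Y\subseteq X$, with distinct owners and $|Y|\le2|X|/\lambda^2$, such that every point within squared distance $9/4+2\varepsilon$ of the targets of $T'$ sketches in $X$ is within squared distance $9/4+3\varepsilon$ of the target of a sketch in $Y$.*

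*Proof.* Apply Lemma 6(1) to the targets, with $\tau=9/4+2\varepsilon$. Independently for each owner, with probability $1/\lambda^2$, put one of its sketches in $X$, chosen uniformly, into $Y$. A member of the family of size at least $T'$ is missed with probability at most $e^{-T'/(M\lambda^2)}$. The family has at most $(Mk+1)^{b+1}$ members. So for a suitable $T'=O(\lambda^3)$, all large members are hit with probability above $1/2$. By Markov's inequality, the size bound holds with probability at least $1/2$. ∎

*Proof of Theorem 1.* Number the sketches in order of creation. A *block* is an interval $\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\ge0$. Put $L=\lfloor\log_2(Mk)\rfloor+1$ and $D=2LT'=O(\lambda^4)$.

Initially no center is special. After creating a sketch, we process the blocks that end with it, one at a time. To process a block, apply Lemma 9 to its undeleted sketches. The owner of each sketch in $Y$ becomes special and inherits that sketch's target $z$. The advice identifies the sketch and all other sketches of this owner, using $O(\lambda)$ bits. We delete them all and introduce a movable center $c$, placed at the seed of the chosen sketch.

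A point $p$ is now *settled* if it lies in the core of an undeleted sketch, or if $\|p-c\|^2\le9/4+4\varepsilon$ for some movable center. Deleted sketches make no claims, and there are no lists. For an unsettled point $p$, the advice first says whether the following case applies.

**(c′)** The target $z$ of some special center satisfies $\|p-z\|^2\le9/4+3\varepsilon$. The advice names this center, and we replace its movable center $c$ by $c+\frac{\varepsilon}{18}(p-c)$.

If (c′) does not apply, we use (a) or (b), omitting the instructions about special owners and lists. Two facts justify this.

First, the owner of $p$ is not special, since otherwise its target would be within distance $3/2$ of $p$. So an owner receives new sketches only while none of its sketches has been deleted, and the proof of Lemma 5 remains valid.

Second, $p$ has fewer than $LT'$ true claims. Indeed, the sketches created so far can be partitioned into at most $L$ processed blocks. If there were $LT'$ true claims, one block would contain $T'$ of the claiming sketches. These were undeleted when that block was processed, so Lemma 9 would put us in case (c′). Hence, if $|Q|>D$, at least half of the claims are false.

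We next bound the number of moves. Initially $\|c-z\|\le1/2$. As long as this holds, a point $p$ in case (c′) satisfies $\|p-c\|\le3$. It also satisfies $\|p-c\|^2>\|p-z\|^2+\varepsilon$, because it is unsettled. By (1) with $\eta=\varepsilon/18$, the move lowers $\|c-z\|^2$ by at least $\eta\varepsilon-9\eta^2=\varepsilon^2/36$. Each center therefore moves $O(1)$ times.

Every sketch belongs to at most $L$ processed blocks, so the number $\ell$ of special centers is at most $2MkL/\lambda^2=O(k/\lambda)$. Introducing and moving them costs $O(k)$ advice bits. Cases (a) and (b) are counted as before. There are again $O(k)$ iterations and $O(k\log\lambda)$ bits.

When all points are settled, we open the movable centers. It remains to serve the cores with $k-\ell$ further centers. Put $m=\lceil2M/\varepsilon\rceil$. As candidates, take all averages of $m$ points $v$ of undeleted sketches, allowing repetitions. There are $k^{O(1)}$ candidates.

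Consider a non-special center $o$ that owns a sketch. Projecting $o$ onto the convex hull of the points $v$ of its sketches does not increase its distance to any of them. This hull has diameter at most 2 and is spanned by at most $M$ points. Rounding the coefficients of the projection to multiples of $1/m$, while keeping their sum 1, moves it by at most $2M/m\le\varepsilon$. So one candidate lies in all the enlarged balls $B(v,r+\varepsilon)$ of this owner.

Dynamic programming over subsets thus finds at most $k-\ell$ candidates that pierce all enlarged balls. They serve the cores within distance $3/2+\varepsilon$. Every other point is within distance $\sqrt{9/4+4\varepsilon}\le3/2+2\varepsilon$ of a movable center. The running time is $\lambda^{O(k)}dn$, and rescaling $\varepsilon$ completes the proof. ∎

## 3 Hardness

We use the following consequence of ETH and the sparsification lemma: Vertex Cover on a graph $G=(V,E)$ cannot be decided in time $2^{o(|V|+|E|)}$ [IPZ01; CFK+15, Chapter 14].

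As in [FG88], we subdivide the edges of $G$ and place a point on each resulting edge. With enough dimensions, a constant number of subdivisions suffices, which keeps $k$ linear in the size of $G$.

*Proof of Theorem 3.* Let $(G,\kappa)$ be an instance of Vertex Cover with $\kappa\le|V|$. Take orthonormal vectors $e_u,e'_u$ for $u\in V$ and $e_h$ for $h\in E$, and put $a_u=3(e_u+e'_u)$. Draw the edge $h=uv$ as the polygonal path
$$a_u,\quad a_u+6e_h,\quad a_v+6e_h,\quad a_v .$$
Every segment has length 6. Any two segments either share an endpoint and are orthogonal, or are at distance at least 6.

Cut each segment into three pieces of length 2. The pieces are the edges of a triangle-free graph $G'$, in which every edge of $G$ has been subdivided eight times. Subdividing an edge twice raises the vertex cover number by exactly one. Hence $G$ has a vertex cover of size $\kappa$ if and only if $G'$ has one of size $k=\kappa+4|E|$.

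Let $\mathcal C$ be the set of midpoints of the pieces, and let $\mathcal F=V(G')$. A vertex cover of $G'$ of size $k$ is a solution of cost 1 to both problems.

Conversely, a vertex of $G'$ is at distance at least $\sqrt{2^2+1^2}=\sqrt5$ from the midpoint of any piece not incident with it. So a $k$-supplier solution of cost below $\sqrt5$ is a vertex cover.

Similarly, the midpoints of two disjoint pieces are at distance at least $\sqrt{3^2+1^2}=\sqrt{10}$. The midpoints in a ball of radius below $\sqrt{10}/2$ therefore belong to pairwise intersecting edges. These edges share a vertex because $G'$ has no triangle. So a $k$-center solution of cost below $\sqrt{10}/2$ also yields a vertex cover of size at most $k$.

Either algorithm in the statement would thus decide Vertex Cover in time $2^{o(|V|+|E|)}$. ∎

## 4 Non-Uniform $k$-Center

The analysis in Section 2.1 uses only two properties of the point handled in an iteration: it is unsettled, and it is within distance 1 of its owner. This lets several copies of the algorithm share one input.

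*Proof of Theorem 4.* If there are at most $k$ distinct points, the optimum is zero. Otherwise, fix an optimal solution and assign each point to a ball containing it. Some ball is the minimum enclosing ball of its assigned points, since otherwise the dilation could be lowered. Its radius lies between half their diameter and their diameter. Trying every pair of points and every radius $r_j$ therefore gives $O(tn^2)$ values, one of which is at least the optimum and at most $1+\varepsilon$ times it. Fix this value $\alpha$.

Run $t$ copies of the algorithm of Section 2.1. Copy $j$ has budget $k_j$ and measures distances in units of $\alpha r_j$. While some point is unsettled in every copy, take the first such point. The advice gives the radius class of its optimal ball, using $\lceil\log_2t\rceil$ bits. The copy for that class then performs one iteration on the point.

Copy $j$ performs $O(k_j)$ iterations and reads $O(k_j\log\lambda)$ bits of its own. The total advice length is therefore $O(k\log(t\lambda))$.

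At the end, every point is settled in some copy. The final step of copy $j$ opens at most $k_j$ centers, and these serve all points settled in that copy within distance $(3/2+2\varepsilon)\alpha r_j$. Trying all advice strings and all values of $\alpha$ takes $(t\lambda)^{O(k)}dn^3$ time. Rescaling $\varepsilon$ gives the theorem. ∎

## References

[ABB+23] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. FOCS 2023.

[ABB+24] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase. Parameterized approximation for robust clustering in discrete geometric spaces. ICALP 2024.

[AP02] P. K. Agarwal, C. M. Procopiuc. Exact and approximation algorithms for clustering. *Algorithmica* 33, 2002.

[BBC+26] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le, G. van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265, 2026.

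[BC03] M. Bădoiu, K. L. Clarkson. Smaller core-sets for balls. SODA 2003.

[BFM22] S. Bandyapadhyay, Z. Friggstad, R. Mousavi. Parameterized approximation algorithms for $k$-center clustering and variants. AAAI 2022. arXiv:2112.10195.

[BHI02] M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. STOC 2002.

[BS80] J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1, 1980.

[CFK+15] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[CGK20] D. Chakrabarty, P. Goyal, R. Krishnaswamy. The non-uniform $k$-center problem. *ACM Trans. Algorithms* 16, 2020.

[FG88] T. Feder, D. Greene. Optimal algorithms for approximate clustering. STOC 1988.

[Gon85] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

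[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

[Nov62] A. B. J. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[NSS20] V. Nagarajan, B. Schieber, H. Shachnai. The Euclidean $k$-supplier problem. *Math. Oper. Res.* 45, 2020.
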